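# The Space Complexity of Unlearning Large-Margin Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Cherapanamjeri, Garg, Rajaraman, Sekhari and Shetty showed that testing linear separability after data deletion requires large memory, and suggested that better bounds would need a constant margin. We determine how much a margin helps. A learner stores a summary of $n$ labeled unit vectors in $\mathbb R^d$, receives one batch of deletions, and must decide whether the remaining data has margin $\gamma$ or is not separable at all.

For every $d\ge3$ and $\gamma\in(0,1)$, the optimal central memory on large datasets is $\gamma^{-d/2}$, up to factors polynomial in $d$, $\log(1/\gamma)$ and $\log n$. The lower bound holds for arbitrary randomized schemes, and the matching scheme is deterministic and exact. The memory is thus exponential in $d$ even at margin $0.99$, where a single surviving example is a perfect classifier and eluder sequences give nothing. The proof rests on a new inequality for submodular functions on the sphere.

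In unrestricted dimension, we show that sublinear memory is possible if and only if $\gamma>1/3$, and that polylogarithmic memory is impossible for every $\gamma<1$. With at most $k$ deletions and $\gamma\le1/18$, the memory is $\binom{k+r}{r}^{\Theta(1)}$ for $r=\lfloor\gamma^{-2}\rfloor+1$, up to a logarithmic factor in the domain size.

## 1 Introduction

Data-protection laws allow people to withdraw their records from systems that were trained on them. *Machine unlearning* (Cao and Yang, 2015) asks the learner to respond as though it had been retrained without those records. A learner that keeps its whole training set can always comply, so a basic question is how much less it can keep.

Following Ghazi et al. (2023), Cherapanamjeri et al. (2025) study this question for *realizability testing*: deciding whether some hypothesis fits the data that survives the deletions. They prove that central memory is bounded below by the eluder dimension, which is infinite for halfspaces. Even with only $k$ deletions, halfspaces in $\mathbb R^d$ need $\Omega(\binom dk)$ bits (their Theorem 6.3). Their hard instances have margin inverse polynomial in $d$, and they suggest at the end of their Section 6 that an improvement would require constant margin. This leads to our question.

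> *How much memory does a margin save when unlearning a halfspace?*

One might expect a very large saving. Multiply each example by its label. If a dataset has margin $\gamma>1/\sqrt2$, then any two of its points have positive inner product, so each point separates the whole dataset. Under insertions, it then suffices to store the first point and one bit. If $\gamma>\sqrt3/2$, every classifier with margin $\gamma$ on one point is correct on all the others, so an eluder sequence cannot take a second step. We show that deletions are expensive even in this regime.

### 1.1 Our Contributions

We work in the central-memory model of learning-unlearning (LU) schemes. Table 1 lists the results.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Dimension $d$, large $n$ | $\Omega(\gamma^{-d/2}/\sqrt d)$ (Thm. 3.1) | $O(\gamma^{-d/2}d^2\log(d/\gamma)\log n)$ (Thm. 3.2) |
| Any dimension, $\gamma\le1/3$ | $\Omega(n)$ (Thm. 4.1) | $\widetilde O(n)$ (store the data) |
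| Any dimension, $1/3<\gamma<1$ | $n^{\Omega_\gamma(1)}$ (Cor. 4.3) | $\widetilde O(n^{1-\Omega_\gamma(1)})$ (Thm. 4.2) |
| $k$ deletions, $\gamma\le1/18$ | $\binom{k+r}{r}^{\Omega(1)}$ (Thm. 5.1) | $\widetilde O\big(r\binom{k+r}{r}\big)$ (Thm. 5.1) |

*Table 1: Central memory for $\gamma$-margin testing with constant error $\delta\in(0,1/2)$. Here $r=\lfloor\gamma^{-2}\rfloor+1$, and $\widetilde O$ hides a factor logarithmic in $n$ and the domain size.*

**The Exact Exponential Rate.** Our main result holds at every margin and in every dimension $d\ge3$.

**Informal Theorem 1** (Corresponds to Theorems 3.1 and 3.2). *Up to polynomial factors in $d$ and logarithmic factors, unlearning halfspaces with margin $\gamma$ in $\mathbb R^d$ takes $\gamma^{-d/2}$ bits.*

No factor $C^d$ is hidden in this statement. At constant margin, such a factor would be as large as the quantity being estimated.

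**A Critical Margin.** Cherapanamjeri et al. call a scheme *non-trivial* if its memory is sublinear in $n$, and *space-efficient* if its memory is polylogarithmic. We decide both properties at every constant margin.

**Informal Theorem 2** (Corresponds to Theorems 4.1 and 4.2 and Corollary 4.3). *In unrestricted dimension, non-trivial schemes exist exactly when $\gamma>1/3$. Space-efficient schemes exist for no $\gamma<1$.*

**Bounded Deletions.** In the setting of the original suggestion, constant margin does help, and it is also necessary.

**Informal Theorem 3** (Corresponds to Theorem 5.1). *For a small constant margin $\gamma$, supporting $k$ deletions takes $k^{\Theta(1/\gamma^2)}$ bits as $k$ grows, up to a logarithmic factor in the domain size.*

### 1.2 Technical Overview

**Lower Bounds Without Eluder Sequences.** The hard dataset is a random subset of a net of the sphere. A request deletes everything except a cap $V_w$ around a direction $w$ and an antipodal pair $\pm x$ orthogonal to $w$. Let $F(A)$ be the information that the memory holds about the data in a region $A$, given all the data outside $A$. This function is submodular and is bounded by the memory size. Correctness forces $x$ to add a constant amount to $F(V_w)$ on average.

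To bound this increment from above, consider the boundary of the cap that has $x$ and $w$ as opposite points. Given that cap, $x$ is a uniformly random boundary point, so it adds little to a collection of other random boundary points. Those points are all closer to $w$ than $x$ is. This gives a quadratic recursion for the average increment as a function of distance. A Beta integral solves the recursion with no loss in the exponent. A random cap separates $x$ from $V_w$ with the matching probability, which leads to the upper bound.

**Simulating an Adaptive Test.** For $\gamma>1/3$ we run a perceptron-like procedure that repeatedly samples a violated example and stops when few violations remain. A short geometric argument shows that the current iterate and these violations decide the problem. The learner does not know which samples will survive, so it prepares a tree of possible executions. The stopping thresholds shrink fast enough to pay for the branching.

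## 2 Formalization of Learning-Unlearning with a Margin

**Basic Notation.** Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, let $\mathcal X\subseteq\mathbb S$, and let $\mathcal Z=\mathcal X\times\{\pm1\}$. We identify an example $(x,y)$ with the point $yx$, so a dataset is a finite multiset in $\mathbb S$. A set $S$ *has margin $\gamma$* if some $w\in\mathbb S$ satisfies $\langle w,v\rangle\ge\gamma$ for all $v\in S$. It is *separable* if some $w$ satisfies $\langle w,v\rangle>0$ for all $v\in S$, or equivalently if $0\notin\operatorname{conv}S$.

**Definition 2.1** ($\gamma$-margin testing). The valid answer on $S$ is Yes if $S$ has margin $\gamma$, and No if $S$ is not separable. Otherwise both answers are valid.

**Definition 2.2** (LU scheme; Cherapanamjeri et al., 2025, Definition 2.3). An $(\varepsilon,\delta)$-LU scheme consists of two randomized algorithms.

- $\mathsf{Learn}(D)$ outputs a valid answer, whose law we denote by $\mathbf P_D$, and a bit string $\mathsf{aux}$.
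- For every $U\subseteq D$ and every set $W$ of answers,
$$\Pr[\mathsf{Unlearn}(U,\mathsf{aux})\in W]\le e^{\varepsilon}\mathbf P_{D\setminus U}(W)+\delta.$$

The space complexity $s(n)$ is the maximum length of $\mathsf{aux}$ on datasets of size at most $n$. Running time is not restricted.

Our lower bounds hold for all $\varepsilon\ge0$ and $\delta\in[0,1/2)$. They use only that $\mathsf{Unlearn}$ errs with probability at most $\delta$ when $D\setminus U$ has a unique valid answer. They extend to halfspaces with a bias term, with $n$ and $k$ doubled, by pairing each example $(v,+1)$ with $(-v,-1)$. Our upper bounds satisfy the full definition, including when both answers are valid.

**Information Theory and Submodularity.** We write $\mathtt H$ and $\mathtt I$ for entropy and mutual information, and $\mathtt H(\delta)$ for binary entropy. A string of length at most $s$ has entropy at most $\log_2(2^{s+1}-1)\le2s$. For a set function $F$, put
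$$F(x\mid A)=F(A\cup\{x\})-F(A).$$
If $F$ is monotone and submodular, then $F(x\mid A)\ge F(x\mid A')\ge0$ whenever $A\subseteq A'$.

## 3 Does a Margin Remove the Exponential Dependence on Dimension?

It does not, however close the margin is to one.

**Theorem 3.1.** *Let $d\ge3$ and $\gamma\in(0,1)$. There is a domain $\mathcal X\subset\mathbb S$ of size at most $2(3d/\gamma)^d$ on which every $(\varepsilon,\delta)$-LU scheme for $\gamma$-margin testing satisfies*
$$s(|\mathcal X|)\ \ge\ \frac{1-\mathtt H(\delta)}{1200\sqrt d}\,\gamma^{-d/2}.$$

The matching scheme only counts the points in a fixed family of caps. It needs no discretization of the domain.

**Theorem 3.2.** *Let $d\ge3$ and $\gamma\in(0,1)$. There is a deterministic $(0,0)$-LU scheme for $\gamma$-margin testing on all of $\mathbb S$ with*
$$s(n)=O\big(\gamma^{-d/2}\,d^2\log(d/\gamma)\log(n+1)\big).$$
*Whenever it answers Yes, it can also return a separating halfspace.*

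Theorem 3.1 rests on the next lemma. Call $F:2^{\mathbb S}\to\mathbb R$ *finitely determined* if $F(A)$ depends only on which cells of a fixed finite semialgebraic partition of $\mathbb S$ meet $A$. This condition serves only to make the expectations below well defined.

**Lemma 3.3** (Submodular functions on the sphere). *Let $d\ge3$ and $g>0$, and put $V_w=\{v\in\mathbb S:\langle w,v\rangle\ge g\}$. Let $F:2^{\mathbb S}\to[0,K]$ be monotone, submodular and finitely determined. For a uniformly random orthonormal pair $(w,x)$,*
$$\mathbb E\,F(x\mid V_w)\le 90\sqrt d\;K\,g^{d/2}.$$

Applying the lemma to the information held by a scheme gives a bound for nets of any resolution.

**Proposition 3.4.** *Let $d\ge3$ and $0<\eta<\gamma<1$. There is a domain $\mathcal X\subset\mathbb S$ of size at most $2(3/\eta)^d$ on which every $(\varepsilon,\delta)$-LU scheme for $\gamma$-margin testing satisfies*
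$$s(|\mathcal X|)\ \ge\ \frac{1-\mathtt H(\delta)}{720\sqrt d}\,(\gamma+\eta)^{-d/2}.$$

Theorem 3.1 follows by taking $\eta=\gamma/d$, since $720(1+1/d)^{d/2}\le720\sqrt e<1200$. The remaining proofs are in Appendix B.

## 4 A Critical Margin for Sublinear Memory

When the dimension is unrestricted, $\gamma^{-d/2}$ can exceed the size of the dataset. We now ask when a scheme can do substantially better than storing the data. A direct encoding argument rules this out up to margin $1/3$.

**Theorem 4.1.** *Let $0<\gamma\le1/3$ and $n\ge2$. There is a domain of at most $n$ unit vectors on which every $(\varepsilon,\delta)$-LU scheme for $\gamma$-margin testing satisfies $s(n)\ge\frac12(1-\mathtt H(\delta))\lfloor n/2\rfloor$.*

The main result of this section is that the constant $1/3$ is optimal.

**Theorem 4.2.** *For every $\gamma\in(1/3,1)$ there is $c>0$ with the following property. For every $\delta\in(0,1)$ and every finite domain, in any dimension, there is a $(0,\delta)$-LU scheme for $\gamma$-margin testing with*
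$$s(n)=O_{\gamma,\delta}\big(n^{1-c}\log(n|\mathcal Z|)\big).$$

Above the threshold, the memory still remains polynomial in $n$.

**Corollary 4.3.** *For every $\gamma\in(0,1)$ there is $c'>0$ with the following property. For all large $n$, there is a domain of at most $n$ points in dimension $O(\log n)$ on which every $(\varepsilon,\delta)$-LU scheme for $\gamma$-margin testing satisfies $s(n)\ge(1-\mathtt H(\delta))\,n^{c'}$.*

Halfspaces induce only $2^{O(\log^2n)}$ labelings of this domain, so the corollary excludes space-efficient schemes. The proofs are in Appendix C.

**Open Problem 1.** What is the optimal exponent of $n$ for $1/3<\gamma<1$? For which margins is sublinear memory possible with $\delta=0$?

## 5 Unlearning Small Deletion Sets with a Margin

For requests of at most $k$ points, Cherapanamjeri et al. bound the memory in terms of the hollow star number, which is $\Theta(d)$ for halfspaces. Under a margin, $\gamma^{-2}$ takes over this role.

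**Theorem 5.1.** *Let $k\ge1$, $\gamma\in(0,1)$ and $r=\lfloor\gamma^{-2}\rfloor+1$. Consider $\gamma$-margin testing with at most $k$ deletions.*

1. *On every finite domain there is a $(0,0)$-LU scheme using $O\big(r\binom{k+r}{r}\log(k|\mathcal Z|)\big)$ bits.*
2. *If $\gamma\le1/18$, there is a domain $\mathcal X$ of size at most $2\binom{k+r}{r}$ on which every $(\varepsilon,\delta)$-LU scheme satisfies $s(|\mathcal X|)\ge\frac12(1-\mathtt H(\delta))\binom{k+r}{r}^{c_0}$. Here $c_0>0$ is an absolute constant.*

Thus, as $k$ grows, a dimension-free bound polynomial in $k$ holds exactly when the margin stays bounded away from zero. The proof is in Appendix D.

## Conclusion

A margin sets the base of the exponential cost of unlearning halfspaces to $1/\sqrt\gamma$, and it permits sublinear memory exactly when it exceeds $1/3$. No constant margin makes central unlearning space-efficient under arbitrary deletions. Our main lower bound uses very large requests, so it does not transfer to the ticketed model, where each deleted point brings extra information. We leave the rate in that model open.

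## Appendix A. Discussion of Related Works

**Memory for unlearning.** The model comes from Ghazi et al. (2023) and Cherapanamjeri et al. (2025). The lower bounds of the latter paper, and the memorization bounds of Radić et al. (2026), add up the information revealed by a sequence of requests. We use that method for Theorem 4.1 and Theorem 5.1(2). Theorem 3.1 uses a different argument.

**Diameter in dynamic streams.** The closest earlier lower bounds concern $c$-approximation of the diameter in turnstile streams. Khanna et al. (2025) prove $n^{\Omega(1/c)}$ for general metrics, and Padaki et al. (2026) prove $n^{\widetilde\Omega(1/c^2)}$ for Euclidean space. A set with margin near one has small diameter, so the second result is a streaming counterpart of Corollary 4.3.

Both papers pass from streaming algorithms to linear sketches, in the tradition of Li et al. (2014). Such reductions rely on correctness over long sequences of updates. An LU scheme sees the whole dataset, may encode it nonlinearly, and faces a single request, so they do not apply. Our bound is proved directly for that setting, on datasets without repeated points, and it identifies the exact rate in $d$.

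**Index coding.** Our deletion game is a form of index coding (Bar-Yossef et al., 2006). Khanna et al. describe the corresponding game for diameter and note that its unrestricted communication complexity is open in general. For linear codes, Haviv (2018) obtained polynomial lower bounds from generalized Kneser graphs of bounded vector chromatic number. Attaching a submodular entropy function to a code is standard; see Blasiak et al. (2010). The new ingredient here is Lemma 3.3.

**Geometric summaries.** In fixed dimension, exponents near $d/2$ are familiar from ε-kernels (Agarwal et al., 2004; Chan, 2016). Those bounds suppress factors that depend on $d$, so they do not determine the rate at constant margin. Detecting far points with random directions, as in Theorem 3.2, follows Indyk (2003). Theorem 4.1 adapts the antipodal construction of Agarwal and Sharathkumar (2015). Theorem 4.2 uses a fixed-step version of the iteration of Gilbert (1966) and the power-sum sketch of Eppstein and Goodrich (2011). Theorem 5.1(1) combines Maurey's sampling argument with the standard representative-family consequence of Bollobás (1965).

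## Appendix B. Missing Details from Section 3

### B.1 Proof of Lemma 3.3

The lemma is trivial if $g\ge1$, so assume $g<1$. Put
$$a=\frac{d-2}{2},\qquad u_0=2-2g,\qquad \tau=\arcsin g.$$
Let $C(m,\rho)$ be the closed cap with center $m$ and angular radius $\rho$, taken to be empty if $\rho<0$. Then
$$V_w=C(w,\pi/2-\tau)=\{v\in\mathbb S:\|v-w\|^2\le u_0\}.$$

For $u\in[0,2]$, define $\varphi(u)=\mathbb E\,F(x\mid V_w)$, where $(w,x)$ has the rotation-invariant law on pairs with $\|w-x\|^2=u$. We have $\varphi(u)=0$ for $u\le u_0$, and we must bound $\varphi(2)$. For a uniform center $m$, also define
$$\Delta(\rho)=\mathbb E\,F(C(m,\rho))-\mathbb E\,F(C(m,\rho-\tau))\in[0,K].$$
Throughout, $\beta$ is a $\mathrm{Beta}(a,a)$ random variable.

**Claim B.1.** *Let $u\in(u_0,2]$, and write $u=2-2\cos\theta$ with $\theta\in(\pi/2-\tau,\pi/2]$. Let $\rho\in[\theta/2,\theta)$ and $u'=2-2\cos(2\rho-\theta)$, so that $0\le u'<u$. Then*
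$$\varphi(u)^2\le4\,\Delta(\rho)\;\mathbb E\,\varphi\big(u'+(u-u')\beta\big).$$

*Proof.* Draw $(w,x)$ at angle $\theta$. Let $m$ be the point on the arc from $x$ to $w$ at angle $\rho$ from $x$. By rotation invariance, $m$ is uniform, and given $m$, the point $x$ is uniform on the boundary of $C(m,\rho)$. Given $m$, draw $y_1,y_2,\dots$ uniformly from this boundary, independently of each other and of $(w,x)$. Put $Y_j=\{y_1,\dots,y_j\}$ and $J=C(m,\rho-\tau)$.

Every point of $J$ is within angle $(\theta-\rho)+(\rho-\tau)\le\pi/2-\tau$ of $w$, so $J\subseteq V_w$. For every integer $M\ge0$, monotonicity and submodularity give
$$
\begin{aligned}
F(x\mid V_w)&\le F(x\mid V_w\cup Y_M)+F(V_w\cup Y_M)-F(V_w)\\
&\le F(x\mid J\cup Y_M)+\sum_{i=1}^MF(y_i\mid V_w).
\end{aligned}\tag{1}
$$

*The first term.* Let $b_j=\mathbb E\,F(y_{j+1}\mid J\cup Y_j)$. By submodularity and exchangeability, $b_j$ is nonincreasing. Also,
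$$\sum_{j=0}^Mb_j=\mathbb E\big[F(J\cup Y_{M+1})-F(J)\big]\le\Delta(\rho).$$
Given $(m,y_1,\dots,y_M)$, the points $x$ and $y_{M+1}$ have the same law. So the first term of (1) has expectation $b_M\le\Delta(\rho)/(M+1)$.

*The other terms.* For a unit vector $e\perp m$ and a uniform unit vector $\xi\perp m$, we can write
$$x=m\cos\rho+e\sin\rho,\qquad w=m\cos(\theta-\rho)-e\sin(\theta-\rho),\qquad y_i=m\cos\rho+\xi\sin\rho.$$
Thus $\|y_i-w\|^2$ is an affine function of $t=\langle\xi,e\rangle$, equal to $u$ at $t=1$ and to $u'$ at $t=-1$. The density of $t$ is proportional to $(1-t^2)^{a-1}$, so $(1+t)/2$ has the law of $\beta$. The law of $(w,y_i)$ is rotation invariant, and therefore
$$\mathbb E\,F(y_i\mid V_w)=\mathbb E\,\varphi\big(u'+(u-u')\beta\big)=:E.$$

Taking expectations in (1) gives $\varphi(u)\le\Delta(\rho)/(M+1)+ME$. If $E>0$, choose $M=\lfloor\sqrt{\Delta(\rho)/E}\rfloor$. If $E=0$, let $M\to\infty$. In both cases $\varphi(u)\le2\sqrt{\Delta(\rho)E}$. ∎

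The next claim provides the function with which we compare $\varphi$.

**Claim B.2.** *Let $0\le u'<u_1<u$. Define $\psi(z)=(1-u_1/z)^a$ for $z>u_1$, and $\psi(z)=0$ otherwise. Then*
$$\mathbb E\,\psi\big(u'+(u-u')\beta\big)\le(1-u'/u)^{-2a}\,\psi(u)^2.$$

*Proof.* Put $b=(u_1-u')/(u-u')\in(0,1)$ and $z=u'+(u-u')\beta$. Then $z-u_1=(u-u')(\beta-b)$ and $z\ge(u-u')\beta$. Hence $\psi(z)=0$ if $\beta\le b$, and $\psi(z)\le(1-b/\beta)^a$ otherwise. Writing $\mathrm B$ for the Beta function,
$$
\begin{aligned}
\mathbb E\,\psi(z)&\le\frac1{\mathrm B(a,a)}\int_b^1\frac{t-b}{t}\,(t-b)^{a-1}(1-t)^{a-1}\,dt\\
&\le\frac{1-b}{\mathrm B(a,a)}\int_b^1(t-b)^{a-1}(1-t)^{a-1}\,dt\;=\;(1-b)^{2a}.
\end{aligned}
$$
Finally, $1-b=(1-u_1/u)/(1-u'/u)$. ∎

*Choosing the radius.* For each $u\in(u_0,2]$ we choose $\rho\in[\theta/2,\theta)$ such that
$$\Delta(\rho)\le8g\sqrt d\,K\qquad\text{and}\qquad u'\le u_0/d.\tag{2}$$

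If $g>1/(4\sqrt d)$, take $\rho=\theta/2$. Then $u'=0$ and $\Delta(\rho)\le K$, so (2) holds.

Otherwise $\tau\le2g\le1/(2\sqrt d)$ and $u_0\ge1$. Consider the radii $\pi/4+j\tau$ for integers $0\le j\le1/(4\tau\sqrt d)$. There are at least $1/(4\tau\sqrt d)$ of them, and their values of $\Delta$ telescope to at most $K$. So one of them, $\rho$, satisfies $\Delta(\rho)\le4\tau\sqrt d\,K\le8g\sqrt d\,K$. Since $d\ge3$,
$$\frac\theta2\le\frac\pi4\le\rho\le\frac\pi4+\frac1{4\sqrt d}<\frac\pi2-\tau<\theta.$$
Moreover $2\rho-\theta\le1/(2\sqrt d)+\tau\le1/\sqrt d$. Thus $u'\le(2\rho-\theta)^2\le1/d\le u_0/d$, proving (2).

*Solving the recursion.* Fix $u_1\in(u_0/d,u_0)$, let $\psi$ be as in Claim B.2, and put
$$\lambda=\sup_{u_0<u\le2}\frac{\varphi(u)}{\psi(u)}.$$
This is finite, because $\varphi\le K$ and $\psi\ge\psi(u_0)>0$ on that interval. Since $\varphi$ vanishes on $[0,u_0]$, we have $\varphi\le\lambda\psi$ on all of $[0,2]$. For $u\in(u_0,2]$, the two claims and (2) give
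$$\varphi(u)^2\le32g\sqrt d\,K\,\lambda\,(1-1/d)^{-(d-2)}\psi(u)^2\le90g\sqrt d\,K\,\lambda\,\psi(u)^2.$$
Dividing by $\psi(u)^2$ and taking the supremum shows that $\lambda\le90g\sqrt d\,K$. Hence $\varphi(2)\le90g\sqrt d\,K(1-u_1/2)^a$. Letting $u_1\uparrow u_0$ gives $\varphi(2)\le90\sqrt d\,Kg^{a+1}$, and $a+1=d/2$. ∎

### B.2 Proof of Proposition 3.4

*Dataset.* Let $\mathcal X$ be the union of an $\eta$-net of $\mathbb S$ and its negative. The usual volume bound allows $|\mathcal X|\le2(3/\eta)^d$. Draw independent uniform bits $(Z_p)_{p\in\mathcal X}$. The dataset contains $(p,+1)$ exactly when $Z_p=1$. Let $\mathsf{aux}$ be the stored string, and write $s=s(|\mathcal X|)$.

*The submodular function.* For $A\subseteq\mathcal X$, define
$$f(A)=\mathtt H(\mathsf{aux}\mid Z_{\mathcal X\setminus A})-\mathtt H(\mathsf{aux}\mid Z).$$
This function is monotone and takes values in $[0,2s]$. It is submodular because $\mathtt H(\mathsf{aux}\mid Z_R)=\mathtt H(\mathsf{aux},Z_R)-|R|$ is submodular in $R$, and complementation preserves submodularity.

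Let $\nu:\mathbb S\to\mathcal X$ send a point to its nearest neighbor, breaking ties by a fixed order. Put $F(A)=f(\nu(A))$. Since $\nu(A\cup A')=\nu(A)\cup\nu(A')$ and $\nu(A\cap A')\subseteq\nu(A)\cap\nu(A')$, the function $F$ meets the hypotheses of Lemma 3.3 with $K=2s$. We take $g=\gamma+\eta$.

*Unlearning queries.* Fix an orthonormal pair $(w,x)$ such that $x$ has a unique nearest neighbor $p$. This holds for almost every pair, and it implies $\nu(-x)=-p$. Put
$$Q=\nu(V_w),\qquad T=\{p,-p\},\qquad R=\mathcal X\setminus(Q\cup T).$$
Points of $Q$ have inner product at least $\gamma$ with $w$, whereas $|\langle w,p\rangle|\le\eta<\gamma$. So $Q$ and $T$ are disjoint.

Delete all examples in $R$. This request is a function of $Z_R$. If $Z_p=Z_{-p}=0$, the remaining data has margin $\gamma$. If $Z_p=Z_{-p}=1$, it is not separable.

*Information revealed.* Let $Y$ be the answer of $\mathsf{Unlearn}$. By independence of the bits, data processing, and Fano's inequality on the event $Z_p=Z_{-p}$,
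$$
\begin{aligned}
f(Q\cup T)-f(Q)&=\mathtt I(\mathsf{aux};Z_T\mid Z_R)=\mathtt I(\mathsf{aux},Z_R;Z_T)\\
&\ge\mathtt I(Y;Z_T)\ge\mathtt I(Y;Z_T\mid Z_p\oplus Z_{-p})\ge\tfrac12\big(1-\mathtt H(\delta)\big).
\end{aligned}
$$
By submodularity, the left side is at most $F(x\mid V_w)+F(-x\mid V_w)$. Now average over $(w,x)$, noting that $(w,-x)$ has the same law. Lemma 3.3 gives
$$\tfrac14\big(1-\mathtt H(\delta)\big)\le\mathbb E\,F(x\mid V_w)\le180\sqrt d\;s\,(\gamma+\eta)^{d/2},$$
which is the claimed bound. ∎

### B.3 Proof of Theorem 3.2

Put $h=\sqrt{(1-\gamma)/2}$.

**Claim B.3.** *There are $m_1,\dots,m_N\in\mathbb S$, with $N=O(\gamma^{-d/2}d^2\log(d/\gamma))$, such that the following holds. For all $v,v'\in\mathbb S$ with $\langle v,v'\rangle\ge0$, some $m_i$ satisfies $\langle m_i,v\rangle>h$ and $\langle m_i,v'\rangle>h$.*

*Proof.* It suffices to treat orthonormal pairs. Indeed, $v$ and $v'$ are nonnegative combinations of a common orthonormal pair, and the coefficients of each combination sum to at least one.

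Fix an orthonormal pair. The two inner products of a uniform $m\in\mathbb S$ with this pair have density $\frac{d-2}{2\pi}(1-\|z\|^2)^{(d-4)/2}$ on the unit disk. Put $\sigma=\gamma/(8d)$. On the square $[h+\sigma,h+2\sigma]^2$ we have
$$\gamma(1-1/d)\le1-\|z\|^2\le\gamma,$$
since $2(h+2\sigma)^2\le1-\gamma+8\sigma$. The square therefore has probability $\Omega(d\,\gamma^{(d-4)/2}\sigma^2)=\Omega(\gamma^{d/2}/d)$.

The set of orthonormal pairs has a net of size at most $(1+4/\sigma)^{2d}$ that approximates both vectors to within $\sigma/2$. Draw $N$ independent uniform vectors. By a union bound, with positive probability every pair in the net has some $m_i$ in its square. Moving to a nearby pair decreases each inner product by at most $\sigma/2$, so both remain above $h$. ∎

*LU scheme.* Store the counters $c_i=|\{v\in D:\langle m_i,v\rangle>h\}|$. Call $w\in\mathbb S$ *admissible* if $c_i=0$ for every $i$ with $\langle m_i,-w\rangle>h$. Answer Yes exactly when an admissible $w$ exists.

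To unlearn, subtract the deleted points from the counters and apply the same rule. The resulting state and answer equal those of retraining. The memory is $N\lceil\log_2(n+1)\rceil$ bits.

*Correctness.* Suppose that $w$ has margin $\gamma$ on the data. Every data point $v$ then satisfies $\|v-w\|\le2h$. So no unit vector has inner product greater than $h$ with both $v$ and $-w$, and $w$ is admissible.

Conversely, suppose that a data point $v$ has $\langle w,v\rangle\le0$. Claim B.3, applied to $v$ and $-w$, shows that $w$ is not admissible. Hence every admissible vector separates the data. ∎

## Appendix C. Missing Details from Section 4

### C.1 Proof of Theorem 4.1

We record the encoding argument of Cherapanamjeri et al. (2025) in the form that we need.

**Lemma C.1.** *Let $\mathcal X$ consist of a set $A$ and further distinct points $x_1,\dots,x_M$. Suppose that for each $i$ there is $U_i\subseteq A$ such that*

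- *$(A\setminus U_i)\cup\{x_j:j\ne i\}$ has margin $\gamma$, and*
- *$(A\setminus U_i)\cup\{x_i\}$ is not separable.*

*Then every $(\varepsilon,\delta)$-LU scheme supporting the requests $U_i$ has $s(|\mathcal X|)\ge\frac12(1-\mathtt H(\delta))M$.*

*Proof.* Use the dataset $A\cup\{x_i:Z_i=1\}$, where the $Z_i$ are independent uniform bits. Request $U_i$ recovers $Z_i$ with error at most $\delta$. By independence and Fano's inequality,
$$2s(|\mathcal X|)\ge\mathtt I(\mathsf{aux};Z)\ge\sum_i\mathtt I(\mathsf{aux};Z_i)\ge M(1-\mathtt H(\delta)).$$
This proves the lemma. ∎

For the theorem, let $M=\lfloor n/2\rfloor$ and take orthonormal vectors $e_0,\dots,e_M$. Define
$$x_j=\frac{e_0+\sqrt2\,e_j}{\sqrt3},\qquad A=\{-x_1,\dots,-x_M\},\qquad U_i=A\setminus\{-x_i\}.$$
The set $\{-x_i,x_i\}$ is not separable. The unit vector $(e_0-\sqrt2\,e_i)/\sqrt3$ has inner product exactly $1/3$ with $-x_i$ and with every $x_j$ for $j\ne i$. Lemma C.1 applies. ∎

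### C.2 Proof of Theorem 4.2

Set
$$\eta=\min\{1/10,\ \gamma-1/3\},\qquad T=\lfloor4/\eta^2\rfloor+1,\qquad L_i(N)=N^{1-3^{i-T}}\quad(0\le i\le T).$$
We prove the theorem with $c=3^{-T}$. For a sequence $v_1,\dots,v_i$ of unit vectors, define
$$m_1=v_1,\qquad m_{j+1}=(1-\eta/4)\,m_j+(\eta/4)\,v_{j+1},$$
and define the region
$$G(v_1,\dots,v_i)=\{v\in\mathbb S:\langle m_i,v\rangle<\|m_i\|^2-\eta\}.$$
For the empty sequence, let $G$ be all of $\mathbb S$.

*The answer of* $\mathsf{Learn}$. On the empty dataset, answer Yes. On a nonempty dataset $S$, run the following test for $i=0,1,2,\dots$

1. Let $O_i$ be the multiset $S\cap G(v_1,\dots,v_i)$.
2. If $|O_i|\le L_i(|S|)$, stop. Answer Yes exactly when some unit vector $w$ has inner product at least $\gamma$ with every point of $O_i$ and, if $i\ge1$, with $m_i$.
3. Otherwise, draw $v_{i+1}$ uniformly from $O_i$.

**Claim C.2.** *The test stops at some $i\le T$, and its answer is always valid.*

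*Proof.* If $i\ge1$ and $v_{i+1}\in O_i$, then
$$\|m_{i+1}\|^2=\|m_i\|^2+\frac\eta2\langle m_i,v_{i+1}-m_i\rangle+\frac{\eta^2}{16}\|v_{i+1}-m_i\|^2\le\|m_i\|^2-\frac{\eta^2}4.$$
A point of $O_T$ would give $\|m_{T+1}\|^2\le1-T\eta^2/4<0$. So the test stops by step $T$.

If $S$ has margin $\gamma$, the answer is Yes because $m_i\in\operatorname{conv}S$. It remains to show that a Yes answer implies separability. This is clear if $i=0$. Otherwise write $m=m_i$, and let $w$ be the vector in step 2. Since $\|m\|\ge\gamma>1/3$, we have $\|m\|^2-\eta>0$.

Suppose that $0\in\operatorname{conv}S$. The points of $S\setminus O_i$ have positive inner product with $m$, and those of $O_i$ have positive inner product with $w$. So there are nonzero vectors $p\in\operatorname{conv}(S\setminus O_i)$ and $q\in\operatorname{conv}O_i$ pointing in opposite directions. Put $z=p/\|p\|=-q/\|q\|$. Since $\|p\|,\|q\|\le1$,
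$$\langle m,z\rangle\ge\|m\|^2-\eta\qquad\text{and}\qquad\langle w,-z\rangle\ge\gamma.$$
It follows that
$$3\gamma\le\langle w,2m-z\rangle\le\|2m-z\|\le\sqrt{1+4\eta}<1+3\eta\le3\gamma,$$
a contradiction. ∎

*Sketches.* Let $n=|D|\ge1$. Name the points of $\mathcal X\cup-\mathcal X$ by distinct elements of a prime field whose size exceeds $\max\{n,|\mathcal Z|\}$ and is at most twice that number. The *sketch of capacity $L$* of a multiset, for $1\le L\le n$, consists of its size and its first $\lfloor L\rfloor$ power sums.

This takes $O(L\log(n|\mathcal Z|))$ bits and can be updated by subtracting deleted points. If the multiset has size at most $L$, Newton's identities recover the monic polynomial whose roots are its elements. The sketch then determines the multiset.

*Auxiliary information.* Put $B=n^c$ and $\Lambda=\ln(T/\delta)\ge1$, so that $L_i(n)=n/B^{3^i}$. The learner stores $n$ and the following.

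- For $0\le j<T$, a list $R_j$ of $\lceil\Lambda B^{3^j+1}\rceil$ independent uniform draws from $D$, each with its multiplicity in $D$.
- For $0\le i\le T$ and every $(v_1,\dots,v_i)\in R_0\times\dots\times R_{i-1}$, the sketch of $D\cap G(v_1,\dots,v_i)$ with capacity $L_i(n)$.

Each list has at most $2\Lambda n^{2/3}\le2\Lambda n/B$ entries. Since $i\le(3^i-1)/2$, the number of sketches at depth $i$ is at most
$$(2\Lambda)^iB^{(3^i-1)/2+i}\le(2\Lambda)^iB^{3^i-1}.$$
Their total capacity is thus at most $(2\Lambda)^in/B$. The memory is $O_{\gamma,\delta}(n^{1-c}\log(n|\mathcal Z|))$.

*Unlearning.* Let $S=D\setminus U$. From each sketch, subtract the deleted points that lie in its region. If $|S|\le n/B$, recover $S$ from the sketch at depth zero and run the test directly.

Otherwise, simulate the test step by step, maintaining $(v_1,\dots,v_i)\in R_0\times\dots\times R_{i-1}$. The corresponding sketch gives $|O_i|$. If $|O_i|\le L_i(|S|)$, then $|O_i|\le L_i(n)$, so we can recover $O_i$ and carry out step 2.

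To carry out step 3, scan $R_i$. Reject entries outside $G(v_1,\dots,v_i)$. Accept any other entry $v$ with probability equal to its multiplicity in $S$ divided by its multiplicity in $D$. Both multiplicities are known. Let $v_{i+1}$ be the first accepted entry. If there is none, declare failure and answer arbitrarily.

*Correctness of the simulation.* The list $R_i$ is independent of the earlier choices. So, conditional on success, $v_{i+1}$ is uniform in the multiset $O_i$. Each entry is accepted independently with probability
$$\frac{|O_i|}{n}\ge\frac{L_i(|S|)}n\ge\frac{|S|}{nB^{3^i}}\ge B^{-3^i-1}.$$
A step therefore fails with probability at most $e^{-\Lambda}=\delta/T$. There are at most $T$ draws, so the answer is within total variation distance $\delta$ of $\mathbf P_S$. This is the $(0,\delta)$ guarantee. ∎

### C.3 Proof of Corollary 4.3

Apply Proposition 3.4 with $\eta=\frac12\min\{\gamma,1-\gamma\}$ and $d=\lfloor\log(n/2)/\log(3/\eta)\rfloor$. The domain has at most $n$ points, and $\gamma+\eta<1$. For large $n$, the claimed bound follows with
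$$c'=\frac{\log(1/(\gamma+\eta))}{3\log(3/\eta)},$$
which is positive. ∎

## Appendix D. Missing Details from Section 5

### D.1 Proof of Theorem 5.1(1)

*The test.* Call a set of at most $r$ distinct points an *obstruction* if some $r$-tuple of its points, with repetitions allowed, has an average of norm less than $\gamma$. The learner answers No exactly when the dataset contains an obstruction.

A dataset with margin $\gamma$ contains none. If the dataset is not separable, some distribution on it has mean zero. The average of $r$ independent draws from this distribution has expected squared norm $1/r<\gamma^2$, so an obstruction exists. The answer is therefore valid.

*LU scheme.* Choose a minimal family $E_1,\dots,E_M$ of obstructions in $D$ with the following property: every set of at most $k$ points that misses some obstruction in $D$ also misses some $E_i$. By minimality, each $i$ has a set $X_i$ of at most $k$ points that misses $E_i$ and meets every other $E_j$.

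The set-pair theorem of Bollobás (1965) states that if $|E_i|\le r$, $|X_i|\le k$, and $E_i\cap X_j=\emptyset$ exactly when $i=j$, then $M\le\binom{k+r}{r}$. Store the sets $E_i$ and the multiplicities of their points, truncated at $k+1$. After a request, answer No exactly when every point of some $E_i$ has a surviving copy. At most $k$ points lose all their copies, so this agrees with retraining. ∎

### D.2 Proof of Theorem 5.1(2)

Let $q\ge2$ and $t\ge1$ be integers. The greedy (Gilbert–Varshamov) construction gives a code $\mathcal C\subseteq[q]^t$ with Hamming distance at least $t/4$ and
$$|\mathcal C|\ge\frac{q^t}{2^{\mathtt H(1/4)t}(q-1)^{t/4}}\ge q^{t/6}.$$
We apply Lemma C.1 with a set $A$ of $tq$ points and one further point $x_c$ for each $c\in\mathcal C$. The vectors $e_0$ and $e_{j,a}$, for $j\in[t]$ and $a\in[q]$, are orthonormal. We write the data points before normalizing them to unit length.

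In both cases below, $x_c$ is the negative of the sum of the vectors in $A\setminus U_c$. Hence $(A\setminus U_c)\cup\{x_c\}$ is not separable, and only the margin condition needs checking. Put $t_0=\lfloor1/(324\gamma^2)\rfloor\ge1$.

*Case 1: $k\le t_0$.* Take $t=k$ and $q=\lfloor1/(9\gamma\sqrt k)\rfloor\ge2$. Let $A=\{e_{j,a}\}$ and $U_c=\{e_{j,c_j}:j\in[t]\}$, so $|U_c|=k$. Put
$$w=\sum_{j,a}e_{j,a}-8q\sum_je_{j,c_j}.$$
Then $\|w\|\le9q\sqrt t$, and $w$ has inner product $1$ with every point of $A\setminus U_c$. For $c'\ne c$,
$$\langle w,x_{c'}\rangle\ge-t(q-1)+2qt\ge qt\ge\|x_{c'}\|.$$
The margin is at least $1/(9q\sqrt t)\ge\gamma$. Since $r/k=O(q^2)$,
$$\log\binom{k+r}{r}\le k\log\big(e(1+r/k)\big)=O(t\log q).$$

*Case 2: $k>t_0$.* Take $t=t_0$ and $q=1+\lfloor k/t\rfloor\ge2$. Let $A$ consist of the vectors $u_{j,a}=e_{j,a}+e_0/\sqrt t$. Let $U_c=\{u_{j,a}:a\ne c_j\}$, so $|U_c|=t(q-1)\le k$. Put
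$$w=\sum_je_{j,c_j}-\tfrac78\sqrt t\,e_0.$$
Then $\langle w,u_{j,c_j}\rangle=1/8$, and $\langle w,x_{c'}\rangle\ge7t/8-3t/4=t/8$ for $c'\ne c$. We have $\|u_{j,a}\|\le\sqrt2$, $\|x_{c'}\|=\sqrt{2t}$ and $\|w\|\le\sqrt{2t}$. The margin is at least $1/(16\sqrt t)\ge\gamma$. Since $t\le r=O(t)$,
$$\log\binom{k+r}{r}\le r\log\big(e(1+k/r)\big)=O(t\log q).$$

In both cases, $|\mathcal C|\ge\binom{k+r}{r}^{c_0}$ for an absolute constant $c_0>0$, and Lemma C.1 gives the bound. Finally, $q^t\le(1+r/k)^k$ in Case 1 and $q^t\le(1+k/t)^t$ in Case 2. Both quantities are at most $\binom{k+r}{r}$, so the domain has size $tq+|\mathcal C|\le2q^t\le2\binom{k+r}{r}$. ∎
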